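# WHEN DOES THE LOG-DENSITY DECONVOLUTION ESTIMATOR EXIST?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information projection replaces a Meyer wavelet deconvolution estimator by a positive density with the same coefficients, provided there is one. This paper determines when there is. For a continuous positive density on the circle and noise with power-law Fourier coefficients of order $\ell^{-\nu}$, the linear estimator with $m$ coefficients and $n$ observations has a projection with probability $\exp(-m^{1-n/N})+o(1)$. The critical size $N$ is asymptotic to a constant times $m^{2\nu+1}\log m$. The constant is given by an extremal problem, and is strictly smaller than the one at which the unprojected estimator becomes positive. We obtain the exact first-order Kullback-Leibler loss, in probability, up to and inside the critical window. The expected loss is infinite for $m\geq4$, even conditionally on existence. We also find the critical resolution of thresholded estimators, for Hölder densities, $\nu>1/2$ and resolutions $n^a$ with $a<1$.

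*Keywords:* Deconvolution, Information projection, Meyer wavelets, Moment space, Phase transition, Kullback-Leibler divergence

*AMS classifications:* Primary 62G07; secondary 42C40, 60G70

## 1 Introduction

In density deconvolution one observes
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ are iid with unknown density, and the $\epsilon_i$ are iid with known density and independent of the $X_i$. Periodic wavelet methods use the data only modulo 1, so we work on $\mathbb T=\mathbb R/\mathbb Z$. We write $f$ and $g$ for the densities of $X_i$ and $Y_i$ on $\mathbb T$, and $\gamma_\ell=\mathbb Ee^{-2\pi i\ell\epsilon_1}$.

Wavelet estimators of $f$ can be negative. Bigot and Van Bellegem (2006) correct this by taking the member of a wavelet exponential family whose coefficients equal the estimated ones. Without noise, empirical coefficients are always moments of a probability measure. After deconvolution they need not be, and the defining equations may have no solution. We ask how many observations are needed for a solution to exist, and whether one exists when it is needed, that is, when the wavelet estimator is not already positive.

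The results we know of are sufficient conditions. Antoniadis and Bigot (2006), Bigot and Van Bellegem (2006) and Bigot, Biscay Lirio, Loubes and Muñiz Alvarez (2009) all use an $L^2$ perturbation lemma of Barron and Sheu (1991). With $m$ coefficients and ill-posedness $\nu$, that argument needs $n\gg m^{2\nu+2}$ at best. Sup-norm bounds of the kind proved by Lounici and Nickl (2011) reach a large multiple of $m^{2\nu+1}\log m$. Both approaches apply only where the wavelet estimator is uniformly close to $f$, and thus needs no correction.

We use the following assumptions.

**Assumption 1.1** *No $\gamma_\ell$ vanishes, and $\gamma_\ell=c_\epsilon\ell^{-\nu}(1+O(\ell^{-\delta}))$ as $\ell\to+\infty$, for some $\nu,\delta>0$ and some complex $c_\epsilon\neq0$.*

**Assumption 1.2** *The density $f$ is continuous and positive on $\mathbb T$.*

The first holds for Laplace and Gamma noise. The second holds if $\log f\in B^s_{p,q}(\mathbb T)$ with $s>1/p$. It implies that $g$ is continuous and $g\geq\min f$.

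Under these assumptions we find the existence threshold, with its constant and the shape of the transition. There is a range of sample sizes in which the projection repairs a non-positive estimator. For Laplace noise it reduces the required sample size by at least 49%, asymptotically. The loss gives no warning of the transition: on the event of existence it follows the usual quadratic formula in probability, even in the critical window. Its expectation, however, is infinite.

The closest probabilistic result is due to Sen and Virág (2013). For trigonometric polynomials, the statistic that governs existence is an extreme eigenvalue of a Toeplitz matrix. They proved a law of large numbers for this eigenvalue when the entries are independent with equal variances. The idea that localization leads to a variational constant comes from their work. Gaussian approximation of maximal deviations goes back to Bickel and Rosenblatt (1973), and was applied to deconvolution by Bissantz, Dümbgen, Holzmann and Munk (2007). Our statement on the unprojected estimator is of that classical type. Ehrhard's inequality is an established tool for Gaussian maxima, see e.g. Vijaykumar (2026). In other models, Candès and Sur (2020) found the existence threshold for logistic maximum likelihood, and Wu and Yang (2020) treated noisy moments that leave the moment space.

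Section 2 collects facts on Meyer wavelets and defines the constants. Section 3 defines the estimators and gives an existence criterion. The results are stated in Section 4 and proved in Section 5. The appendix contains the technical lemmas.

## 2 Meyer wavelets and nonnegative functions

Write $\mathcal Fu(\omega)=\int u(t)e^{-2\pi i\omega t}dt$. Let $(\phi,\psi)$ be a smooth Meyer pair. Thus $\mathcal F\phi$ is even, nonnegative and $C^\infty$, equals 1 on $[-1/3,1/3]$, vanishes outside $(-2/3,2/3)$, and satisfies $\sum_{r\in\mathbb Z}\mathcal F\phi(\omega+r)^2=1$. Let $P$ be the projection on the line with kernel
$$K(s,t)=\sum_k\phi(s-k)\phi(t-k).$$
This kernel and its derivatives decay faster than any power of $|s-t|$, and $P$ fixes functions with spectrum in $[-1/3,1/3]$.

Throughout, $m=2^j$, and $c,C$ are positive constants that may change from line to line. For $u\in L^1(\mathbb R)$ put $T_mu(x)=m\sum_ru(mx+mr)$. The periodized space $V_j$ is spanned by the functions $T_m\phi(\cdot-k)$. It contains the real trigonometric polynomials of degree at most $m/3$, and its elements have degree less than $2m/3$. The orthogonal projection $P_j$ onto $V_j$ has kernel $T_mK(mx,\cdot)$. It is bounded on each $L^p$ uniformly in $j$, and $P_jh\to h$ uniformly for continuous $h$. Define the cones
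$$V_j^+=\{v\in V_j:v\geq0\},\qquad W^+=\{w\in L^1(\mathbb R):w\geq0,\ Pw=w\}.$$
Then $T_mW^+\subset V_j^+$.

Let $q$ be the convolution of $(1+|t|)^{-2}$ with $t^{-2}\sin^2(\pi t/3)$, normalized to have integral one, and let $q_m=T_mq$. The function $q$ is even, has spectrum in $[-1/3,1/3]$, and satisfies $q(t)\geq c(1+|t|)^{-2}$. Hence, for $h\geq0$ and any arc $I$ of length $1/m$,
$$q_m\star h=q_m\star P_jh\leq\|P_jh\|_\infty,\qquad\int_Ih\leq\frac Cm\|P_jh\|_\infty.\tag{2.1}$$
The decay of $K$ gives, for Lipschitz $\chi$ and $v\in V_j$,
$$|P_j(\chi v)-\chi v|\leq\frac Cm\operatorname{Lip}(\chi)\;q_m\star|v|.\tag{2.2}$$
If $\chi_j$ converges uniformly to a continuous function, approximation by Lipschitz functions then gives
$$\|P_j(\chi_jv)-\chi_jv\|_p\leq o(1)\|v\|_p\qquad(v\in V_j,\ p=2,\infty).\tag{2.3}$$

Put $\|w\|_{(\nu)}^2=\int|\omega|^{2\nu}|\mathcal Fw|^2d\omega$. Our results involve three constants:
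$$\kappa=\sup\Big\{\|w\|_{(\nu)}:w\in W^+,\ \int w=1\Big\},\qquad\kappa_0=\|K(0,\cdot)\|_{(\nu)},\qquad\kappa_1=\|\phi\|_{(\nu)}.$$
By Poisson summation,
$$\mathcal FK(s,\cdot)(\omega)=\mathcal F\phi(\omega)\sum_r\mathcal F\phi(\omega+r)e^{-2\pi is(\omega+r)}.$$
So the 1-periodic function $s\mapsto\|K(s,\cdot)\|^2_{(\nu)}$ has maximum $\kappa_0^2$ and mean $\kappa_1^2$. Lemma A.4 shows that
$$0<\kappa^2\leq\tfrac12\big(1+(4/9)^{2\nu+1}\big)\kappa_1^2<\kappa_0^2.\tag{2.4}$$

## 3 Estimation by information projection

### 3.1 Linear and nonlinear estimators

Let $D$ multiply the $\ell$-th Fourier coefficient of a trigonometric polynomial by $1/\bar\gamma_\ell$, so that $\mathbb E\,Dv(Y_1)=\langle f,v\rangle$. The *linear estimator* is the element $\hat f_j$ of $V_j$ such that
$$\langle\hat f_j,v\rangle=\frac1n\sum_{i=1}^nDv(Y_i)\qquad(v\in V_j).$$
Fix a coarse level $j_0$ and $\eta>0$. The *thresholded estimator* $\hat f_j^T$ is obtained by hard or soft thresholding of the wavelet coefficients of $\hat f_j$ at the levels $j_0\leq l<j$, with thresholds
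$$\tau_l=\eta\,2^{l\nu}\sqrt{(\log n)/n}.$$
Both estimators integrate to one.

### 3.2 A criterion for existence

The *information projection* of $h\in V_j$ is the function $e^\theta$, with $\theta\in V_j$, such that $P_je^\theta=h$. The next lemma is a classical fact on exponential families (Barndorff-Nielsen, 1978).

**Lemma 3.1** *The map $\theta\mapsto P_je^\theta$ is a diffeomorphism from $V_j$ onto the open set*
$$\Omega_j=\{h\in V_j:\langle h,w\rangle>0\text{ for all nonzero }w\in V_j^+\}.$$

PROOF: The range clearly lies in $\Omega_j$. For $h\in\Omega_j$, consider the strictly convex function $\int e^\theta-\langle h,\theta\rangle$ along a ray $t\theta$, $\theta\neq0$. It tends to infinity exponentially if $\theta$ is positive somewhere, and linearly otherwise. It therefore has exactly one critical point. The Hessian is positive definite, so the inverse function theorem applies. □

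Let $A_{j,n}$ be the event that $\hat f_j$ has a projection, and call this projection $\tilde f_j$. With $Z=\hat f_j-P_jf$, the lemma gives
$$A_{j,n}=\{S<1\},\qquad S=\max_{w\in V_j^+\setminus\{0\}}\frac{-\langle Z,w\rangle}{\langle f,w\rangle}.\tag{3.1}$$
It also gives $\{\hat f_j>0\}\subset A_{j,n}\subset A_{j-1,n}$.

The projection $f_j^*$ of $P_jf$ always exists. On $A_{j,n}$, the divergence $\Delta(f;h)=\int f\log(f/h)$ satisfies the identity of Csiszár (1975),
$$\Delta(f;\tilde f_j)=\Delta(f;f_j^*)+\Delta(f_j^*;\tilde f_j).\tag{3.2}$$

## 4 Existence and loss of the estimators

### 4.1 Linear estimation

Let $\Gamma=|c_\epsilon|^{-2}\max_{\mathbb T}(g/f^2)$.

**Theorem 4.1** *Under Assumptions 1.1 and 1.2, there are deterministic sequences*
$$N_j\sim2\kappa^2\Gamma\,m^{2\nu+1}\log m,\qquad N_j^0\sim2\kappa_0^2\Gamma\,m^{2\nu+1}\log m$$
*such that, as $n$ and $j$ tend to infinity in any manner,*
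$$\mathbb P(A_{j,n})=\exp\big(-m^{1-n/N_j}\big)+o(1),\qquad\mathbb P(\hat f_j>0\text{ on }\mathbb T)=\exp\big(-m^{1-n/N_j^0}\big)+o(1).$$

The transition has a Gumbel profile and relative width $1/\log m$. The centering $N_j$ is defined implicitly in the proof, and we evaluate only its leading term.

By (2.4), $N_j/N_j^0$ tends to a limit smaller than one, which depends only on $\nu$ and $\phi$. For $\nu=2$ the limit is below $0.51$. Between the two thresholds, the wavelet estimator fails to be positive and its projection exists. The next result shows that the projection is accurate in this range too.

**Theorem 4.2** *Under Assumptions 1.1 and 1.2, let*
$$r_{j,n}=\frac{\kappa_1^2}{2|c_\epsilon|^2}\,\frac{m^{2\nu+1}}n\int_{\mathbb T}\frac gf.$$
*Then $f_j^*\to f$ uniformly. For every $\varepsilon>0$, as $n$ and $j$ tend to infinity in any manner,*
$$\mathbb P\Big(A_{j,n}\cap\Big\{\big|\Delta(f;\tilde f_j)-\Delta(f;f_j^*)-r_{j,n}\big|>\varepsilon r_{j,n}\Big\}\Big)\to0.$$

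At the threshold, $r_{j,n}$ has order $1/\log m$. The estimator thus remains consistent until it ceases to exist. There is no analogue of Theorem 4.2 in expectation.

**Theorem 4.3** *Suppose that Assumption 1.2 holds, and that the noise has a density with no $\gamma_\ell$ equal to zero. For all $j\geq2$ and $n\geq1$ such that $\mathbb P(A_{j,n})>0$,*
$$\mathbb E\big[\Delta(f;\tilde f_j)\mid A_{j,n}\big]=\infty.$$
*The same holds for the projection of the soft thresholded estimator with $j\geq j_0\geq2$, conditionally on its own event of existence.*

Theorems 4.1 and 4.2 of Bigot and Van Bellegem (2006) are stated for the expected loss. They therefore cannot hold literally (the second when $j_0\geq2$), whatever convention is used on the event of nonexistence. Their linear rate does hold in probability under our assumptions. Indeed, for $\log f\in B^s_{2,2}(\mathbb T)$ with $s>1/2$, comparison with the normalized $\exp(P_j\log f)$ gives $\Delta(f;f_j^*)=O(m^{-2s})$, and Theorems 4.1 and 4.2 above apply.

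Positivity of $f$ is essential to the size of the threshold.

**Theorem 4.4** *Suppose that Assumption 1.1 holds, that $f$ vanishes on a nonempty open arc, and that $g$ is bounded away from zero and infinity. There are constants $0<c_1<c_2$ such that, as $n\to\infty$, $\mathbb P(A_{j,n})\to1$ if $m\leq c_1\log n$, and $\mathbb P(A_{j,n})\to0$ if $m\geq c_2\log n$.*

An example is the uniform density on $[0.4,0.6]$ with Laplace noise.

### 4.2 Non-linear estimation

Define
$$a_1=\frac1{2\nu+1},\qquad a_2=\frac{\eta^2|c_\epsilon|^2}{2\|\psi\|_{(\nu)}^2\max g},\qquad a_*=\max(a_1,a_2).$$

**Theorem 4.5** *Suppose that Assumptions 1.1 and 1.2 hold, that $\nu>1/2$, and that $f$ is Hölder continuous. Let $m=n^{a+o(1)}$ with $0<a<1$. For hard or soft thresholding, the following hold with probability tending to one.*

*(i) If $a<a_*$, then $\hat f_j^T$ is positive, and so has a projection.*

*(ii) If $a>a_*$, then $\hat f_j^T$ has no projection.*

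Nonexistence at one level persists at all finer levels. Hence the choice $m\geq n^{1/(2\nu)}$ of Bigot and Van Bellegem (2006) requires $a_2\geq1/(2\nu)$, a lower bound on $\eta$ that depends on the noise.

## 5 Proof of the theorems

Put
$$\sigma=m^{\nu+1/2}/\sqrt n,\qquad R=2^{\lfloor\sqrt j\rfloor}.$$
A random sequence is called *negligible* if it is $O_P((\log m)^{-p})$ for every $p$. Negative powers of $R$ are negligible, while $\log R=o(\log m)$. For $u\in L^1(\mathbb R)$ and $0\leq i<m/R$, write $u_i=T_m\big(u(\cdot-iR)\big)$.

Three lemmas of the appendix are used. Lemma A.1 replaces $Z/\sigma$ by $P_j\xi$, where $\xi$ is a Gaussian process with short-range dependence. Lemma A.2 reduces the cone in (3.1) to local test functions. Lemma A.3 gives the limit law of the resulting maximum. They involve a seminorm $[\cdot]$ on $L^1(\mathbb R)$ such that
$$[u]\leq C\|u\|_1,\qquad[w]=\|w\|_{(\nu)}/|c_\epsilon|\quad\text{if }Pw=w.\tag{5.1}$$

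### 5.1 Proof of Theorem 4.1

Suppose first that $n\geq m^{2\nu+1}$. By Lemma A.1, $\|\xi\|_\infty=O_P(\sqrt{\log m})$, and $S/\sigma$ differs negligibly from the supremum over $V_j^+\setminus\{0\}$ of
$$J(v)=-\langle\xi,v\rangle/\langle f,v\rangle.$$
On nonnegative functions with integral in $[1/2,2]$, the functional $J$ is Lipschitz in $L^1$ with constant $C\|\xi\|_\infty$. Its value at a convex combination is at most the largest of its values at the terms.

Let $\mathcal U$ be the family of Lemma A.2. That lemma bounds $\sup J$ by $\max_i\sup_{u\in\mathcal U}J(u_i)$, up to a negligible error. The reverse bound holds because each $u_i$ is within $2R^{-1/2}$ of $V_j^+$. The processes $\xi$ and $-\xi$ have the same law. So Lemma A.3, with weights $\langle f,u_i\rangle$, gives a sequence $b_j\sim\kappa\sqrt{2\Gamma\log m}$ such that
$$\mathbb P\Big(\frac S\sigma\leq b_j\Big(1+\frac x{2\log m}\Big)\Big)\to\exp(-e^{-x})\qquad(x\in\mathbb R).\tag{5.2}$$

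Set $N_j=m^{2\nu+1}b_j^2$, so that $1/\sigma=b_j\sqrt{n/N_j}$. Pass to a subsequence along which $(n/N_j-1)\log m$ converges in $[-\infty,\infty]$. The first formula of the theorem then follows from (3.1) and (5.2).

For large $j$ we have $P_jf>0$, and then $\hat f_j>0$ if and only if $\max(-Z/P_jf)<1$. Let
$$u^s=K(s,\cdot)1_{[s-R,s+R]},\qquad0\leq s<R.$$
By Lemma A.1 and the decay of $K$, uniformly in $x=(iR+s)/m$,
$$Z(x)/\sigma=\langle\xi,u_i^s\rangle+\text{a negligible term}.\tag{5.3}$$
By (5.1), $\sup_s[u^s]\to\kappa_0/|c_\epsilon|$. Lemma A.3, with weights $P_jf(x)$, gives the second formula in the same way.

Finally, suppose that $n<m^{2\nu+1}$. Let $j'<j$ be the largest level with $2^{j'(2\nu+1)}\leq n$. Then $j'\to\infty$ and $n/N_{j'}\to0$, so $\mathbb P(A_{j',n})\to0$. Both events in the theorem are contained in $A_{j',n}$, and both claimed expressions tend to zero. □

### 5.2 Proof of Theorem 4.2

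Near the threshold $Z$ is not uniformly small, so a direct Taylor expansion is not available. We isolate the places where $Z$ is large and show that they contribute nothing.

*Step 1: uniform convergence of $f_j^*$.* Let $f_0=\exp(P_j\log f)$, which tends uniformly to $f$. On $V_j$, with the sup norm, consider the map
$$v\mapsto v-P_j\big[f_0^{-1}P_j(f_0e^v-f)\big].$$
Its value at 0 is $o(1)$. By (2.3), its derivative has norm at most $o(1)+C\|v\|_\infty$ on the unit ball. It is thus a contraction of a small ball, with a fixed point $v=o(1)$. The function $h=P_j(f_0e^v-f)$ satisfies $P_j(h/f_0)=0$, hence $\int h^2/f_0=0$. So $f_j^*=f_0e^v\to f$ uniformly.

We may now assume that $n/N_j$ converges in $[0,\infty]$. If the limit is less than 1, then $\mathbb P(A_{j,n})\to0$ and there is nothing to prove. Otherwise $\sigma^2\leq C/\log m$. By Lemma A.1, with probability tending to one,
$$\|Z\|_\infty\leq C\sigma\sqrt{\log m}\leq C.$$
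From Step 3 on, we work on the intersection of this event with $A_{j,n}$.

*Step 2: the quadratic term.* Put $z=Z/f_j^*$ and $Q=\int z^2f_j^*$. The Gaussian process on the right of (5.3) has variance
$$g(x)|c_\epsilon|^{-2}\|K(mx,\cdot)\|_{(\nu)}^2+o(1),$$
and its values at points more than $8R/m$ apart are independent. The integral of its square against $1/f_j^*$ therefore has mean $\kappa_1^2|c_\epsilon|^{-2}\int g/f+o(1)$ and variance $O(R/m)$. Thus
$$Q=2r_{j,n}(1+o_P(1)).\tag{5.4}$$

*Step 3: the exceptional set.* Fix a small $\tau>0$. Let $B$ be the union of the arcs $[k/m,(k+1)/m]$ on which $|z|$ exceeds $\tau^2$ somewhere. Put $\theta=\log\tilde f_j$ and $v=\theta-\log f_j^*$, both in $V_j$. We claim that
$$\int_B(1+\tilde f_j+|v|)=o_P(Q).\tag{5.5}$$

If $n/N_j\to\infty$, then $B$ is empty with probability tending to one. Otherwise $\sigma^2$ and $Q$ have order $1/\log m$, and it suffices to show that the integral is negligible. By Lemma A.1(a) and (b), $|B|=O_P(m^{-c})$, with $c$ depending on $\tau$. By (2.1), $\int_B\tilde f_j\leq C|B|$. Since $\log f_j^*$ is bounded, it remains to treat $\int_B|\theta|$.

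Let $s=(\log m)^{-2}$. By (5.2), $\mathbb P(1-s<S<1)\to0$, so we may assume that $S\leq1-s$. Then $\hat f_j-sP_jf/2\in\Omega_j$. Adding $sf/2$ to its projection gives a function $h_1\geq cs$ with $P_jh_1=\hat f_j$.

Let $h_2$ be the moving average of $h_1$ over arcs of length $\beta/m$, where $\beta\leq1$. By (2.1) and the decay of the derivatives of $K$,
$$cs\leq h_2\leq C/\beta,\qquad|P_j(h_2-h_1)|\leq C\beta\,q_m\star h_1\leq C\beta.$$
Take $\beta$ to be a small constant multiple of $s$, and set $h=h_2-P_j(h_2-h_1)$. For some $d\leq1$ of order $s$, we obtain
$$P_jh=\hat f_j,\qquad d\leq h\leq1/d.$$
By separating the cases $|t|\leq\log(2/d)$ and $|t|>\log(2/d)$, one checks that
$$t(e^t-h)\geq d|t|/2-5/d^2\qquad(t\in\mathbb R).\tag{5.6}$$

The function $e^\theta-h$ is orthogonal to $V_j$, and in particular to $\theta$. So (5.6) gives $\|\theta\|_1\leq10/d^3$. Next let $\chi=(1-m\operatorname{dist}(\cdot,B)/R)_+$, which satisfies $\int\chi\leq3R|B|$. Orthogonality, (2.2) and (2.1) give
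$$\int\chi\theta(e^\theta-h)=\langle e^\theta-h,\chi\theta-P_j(\chi\theta)\rangle\leq\frac CR\big\langle q_m\star(e^\theta+h),|\theta|\big\rangle\leq\frac CR\|\theta\|_1.$$
A second use of (5.6) yields $\int_B|\theta|\leq Cd^{-4}(R|B|+1/R)$. This is negligible, which proves (5.5).

*Step 4: expansion of the loss.* Let $E_*$ denote integration against $f_j^*$. Since $P_j(\tilde f_j-f_j^*)=Z$,
$$E_*[(e^v-1)w]=E_*[zw]\qquad(w\in V_j).\tag{5.7}$$
Put
$$U=\big(E_*[v^21_{|v|\leq\tau}]\big)^{1/2},\qquad\Psi=E_*[(e^v-1)v1_{|v|>\tau}].$$
Where $|v|>\tau$, both $|v|$ and $|e^v-1|$ are at most $C(e^v-1)v/\tau$. In this step the constants do not depend on $\tau$, and inequalities hold outside an event of vanishing probability.

Take $w=v$ in (5.7). Using (5.5) on $B$ and $|z|\leq\tau^2$ off $B$, we get
$$(1-C\tau)U^2+\Psi\leq U\sqrt Q+C\tau\Psi+o_P(Q).$$
Hence $U^2+\Psi\leq CQ$, and then
$$U^2+\Psi\leq U\sqrt Q+C\tau Q.\tag{5.8}$$

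Now take $w=P_jz$. The right side of (5.7) is $\langle Z,P_jz\rangle=Q$. By (2.3), $E_*w^2=(1+o(1))Q$, $|w|\leq C$ everywhere, and $|w|\leq2\tau^2$ off $B$. Therefore
$$Q\leq(1+C\tau)U\sqrt Q+C\tau\Psi+o_P(Q),$$
which gives $U\geq(1-C\tau)\sqrt Q$. Together with (5.8), this shows that $|U^2-Q|+\Psi\leq C\tau Q$.

Since $0\leq e^v-1-v\leq(e^v-1)v$, we conclude that
$$\Delta(f_j^*;\tilde f_j)=E_*[e^v-1-v]=\big(\tfrac12+O(\tau)\big)Q.$$
As $\tau$ is arbitrary, (3.2) and (5.4) complete the proof. □

### 5.3 Proof of Theorem 4.3

Let $h_y$ be the linear or soft thresholded estimator computed from the sample $y\in\mathbb T^n$. The map $y\mapsto h_y$ is Lipschitz, and $A=\{y:h_y\in\Omega_j\}$ is open. For $y\in A$, let $e^{\theta_y}$ be the projection. Since $\int(\theta_y)_+\leq1$ and $\int f\log f\geq0$,
$$\Delta(f;e^{\theta_y})\geq(\min f)\|\theta_y\|_1-2\max f.$$
The density of the sample is bounded below, so it suffices to prove that $\int_A\|\theta_y\|_1dy=\infty$.

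For $h\in\Omega_j$ let
$$H(h)=\max_{\theta\in V_j}\Big(\langle h,\theta\rangle-\int e^\theta\Big).$$
By Lemma 3.1, $H$ is smooth and its gradient at $h_y$ is $\theta_y$. Suppose that $h$, with $\int h=1$, converges to a boundary point of $\Omega_j$. Then $\langle h,w\rangle\to0$ for some nonzero $w\in V_j^+$. The choice $\theta=s-s'w$ gives
$$\liminf H(h)\geq s-e^s\int e^{-s'w}.$$
The polynomial $w$ has finitely many zeros. Letting $s'\to\infty$ and then $s\to\infty$ shows that $H(h)\to\infty$.

At $y=0$, the first Fourier coefficient of $h_y$ is $1/\gamma_1$, because $V_2$ contains the polynomials of degree one. Its modulus exceeds 1, which is impossible for a density. So a neighbourhood of 0 is disjoint from $A$.

Fix $y^0\in A$. For every $u$ in a small ball about 0, the segment $y(t)=u+(1-t)y^0$ starts in $A$ and leaves it at a first time $t_1\leq1$. As $t\uparrow t_1$ we have $H(h_{y(t)})\to\infty$, while
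$$\Big|\frac d{dt}H(h_{y(t)})\Big|\leq C_{j,n}\|\theta_{y(t)}\|_1\quad\text{for almost every }t<t_1.$$
Hence $\int_0^1\|\theta_{y(t)}\|_11_A(y(t))\,dt=\infty$ for every such $u$. Integrate over $u$ and exchange the integrals. For each $t$, the integral over $u$ is at most $\int_A\|\theta_y\|_1dy$, which must therefore be infinite. □

### 5.4 Proof of Theorem 4.4

We use the inequality of Nazarov (1993): if $w$ is a trigonometric polynomial of degree at most $m$ and $E\subset\mathbb T$ has positive measure, then $\|w\|_\infty\leq(C/|E|)^{2m}\sup_E|w|$.

There is a set of positive measure on which $f\geq c$. By Markov's inequality, any $w\in V_j^+$ is at most $C\langle f,w\rangle$ on half of this set. Thus $\|w\|_\infty\leq e^{Cm}\langle f,w\rangle$, and $S\leq e^{Cm}\|Z\|_2$. Since $\mathbb E\|Z\|_2^2\leq C\sigma^2$, the first assertion holds for small $c_1$.

Let $x_0$ be the centre of an arc on which $f$ vanishes, and set
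$$w=\cos^{2r}(\pi(x-x_0)),\qquad\tilde w=w\cos(4\pi rx).$$
Choose $r=\lceil C\log n\rceil$ so that $\langle f,w\rangle\leq1/n$. If $m\geq9r$, then $w\pm\tilde w\in V_j^+$. On $A_{j,n}$ we therefore have
$$|\langle Z,\tilde w\rangle|\leq|\langle Z,w\rangle|+2/n.\tag{5.9}$$
The Fourier coefficients of $w$ have moduli $4^{-r}\binom{2r}{r+\ell}$, and $\tilde w$ has spectrum in $r\leq|\ell|\leq3r$. The bounds on $g$ and standard binomial estimates give
$$\operatorname{Var}Dw(Y_1)\leq Cr^{\nu-1/2},\qquad\operatorname{Var}D\tilde w(Y_1)\geq cr^{2\nu-1/2},\qquad\|D\tilde w\|_\infty\leq Cr^\nu.$$
Divide (5.9) by the standard deviation of $\langle Z,\tilde w\rangle$. By Lyapunov's theorem, the left side converges in law to the modulus of a standard normal variable. The right side tends to zero in probability. So $\mathbb P(A_{j,n})\to0$. □

### 5.5 Proof of Theorem 4.5

Let $\beta_{lk}$ and $\hat\beta_{lk}$ be the wavelet coefficients of $f$ and $\hat f_j$. We have $\|D\psi_{lk}\|_\infty\leq C2^{l(\nu+1/2)}$, and $\|D\psi_{lk}\|_2\sim2^{l\nu}\|\psi\|_{(\nu)}/|c_\epsilon|$ as $l\to\infty$. Since $a<1$, Bernstein's inequality gives, for fixed $t>0$ and $a_0>0$,
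$$\mathbb P(|\hat\beta_{lk}-\beta_{lk}|>t\tau_l)\leq n^{-t^2a_2+o(1)}\quad\text{uniformly for }n^{a_0}\leq2^l<m.\tag{5.10}$$
It also gives the bound $2n^{-ct^2}$ at all levels $l<j$, for large $n$. With probability tending to one, all coefficient errors are thus at most $C\tau_l$, both before and after thresholding. Using $\sum_k|\psi_{lk}|\leq C2^{l/2}$, we get
$$\|P_l(\hat f_j^T-f)\|_\infty\leq C2^{l/2}\tau_l\qquad(j_0\leq l\leq j).\tag{5.11}$$

(i) If $a<a_1$, then (5.11) with $l=j$ shows that $\hat f_j^T\to f$ uniformly in probability.

Suppose that $a_1\leq a<a_2$. Let $\alpha$ be a Hölder exponent of $f$, so that $|\beta_{lk}|\leq C2^{-l(\alpha+1/2)}$. Choose $a_0$ strictly between $1/(2\nu+1+2\alpha)$ and $a_1$. For $2^l\geq n^{a_0}$ we have $\beta_{lk}=o(\tau_l)$. By (5.10) with $t<1$ close to 1, and a union bound, all these coefficients are set to zero with probability tending to one. Applying (5.11) at the first such level again gives uniform convergence. Positivity follows in both cases.

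(ii) Choose $a'\in(a_*,a)$ and a level $l$ with $2^l=n^{a'+o(1)}$. Put $\psi^\circ=\psi(\cdot/2)/2$. Then
$$P\psi^\circ=\psi^\circ,\qquad\|\psi^\circ\|_{(\nu)}=2^{-\nu-1/2}\|\psi\|_{(\nu)},\qquad2^{l/2}\psi_{lk}=T_{2^{l+1}}\big(\psi^\circ(\cdot-2k)\big).$$
Apply Lemmas A.1 and A.3 at level $l+1$, with weights 1, to the translates of $\psi^\circ1_{[-R,R]}$ by the even integers in $[0,R)$. This gives
$$\max_k(\hat\beta_{lk}-\beta_{lk})=\big(\sqrt{a'/a_2}+o_P(1)\big)\tau_l.$$
Since $a'>a_1$, we have $\beta_{lk}=O(2^{-l/2})=o(\tau_l)$. Since $a'>a_2$, with probability tending to one some coefficient at level $l$ is still at least $c\tau_l$ after thresholding. Let $k$ be its index.

Suppose that $\hat f_j^T$ has a projection $h$. For any fixed integer $r\geq0$,
$$|\psi_{lk}(x)|\leq C2^{r-l/2}q_{2^{l-r}}(x-k2^{-l}),$$
with $C$ independent of $r$. By (2.1) and (5.11),
$$c\tau_l\leq\langle h,\psi_{lk}\rangle\leq C2^{r-l/2}\|P_{l-r}\hat f_j^T\|_\infty\leq C2^{r-l/2}+C2^{-r(\nu-1/2)}\tau_l.$$
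As $\nu>1/2$, we can fix $r$ so that the last term is below $c\tau_l/2$. The other term is $o(\tau_l)$, which is a contradiction for large $n$. □

## A Appendix

Assumptions 1.1 and 1.2 are in force. Let $D_0(\omega)=\omega^\nu/\bar c_\epsilon$ for $\omega\geq0$, and $D_0(-\omega)=\overline{D_0(\omega)}$. Define a real function $L$ by $\mathcal FL(\omega)=D_0(\omega)\mathcal F\phi(\omega/2)$. A dyadic decomposition around $\omega=0$ gives
$$|L(t)|+|L'(t)|\leq C\sum_{k\geq0}2^{-k(\nu+1)}(1+2^{-k}|t|)^{-\nu-2}\leq C(1+|t|)^{-1-\nu}.$$
The seminorm $[u]=\|L\star u\|_2$ satisfies (5.1).

Let $L_R(t)=L(t)\mathcal F\phi(t/R)$, which is supported in $[-R,R]$. Let $G$ be the distribution function of $g$ on $[0,1]$, let $\mathbb B$ be a Brownian motion, and set
$$\xi(x)=m^{-1/2}\int_0^1T_mL_R(y-x)\,d\mathbb B(G(y)).$$
The law of $\xi$ does not depend on $n$.

**Lemma A.1** *The following hold as $j\to\infty$.*

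*(a) If $n\geq m^{1+\varepsilon}$ for a fixed $\varepsilon>0$, the sample and $\xi$ can be coupled so that $\|Z/\sigma-P_j\xi\|_\infty$ is negligible.*

*(b) On each arc $I$ of length $1/m$, $\mathbb P(\sup_I(|\xi|+|P_j\xi|)>t)\leq Ce^{-ct^2}$.*

*(c) Let $u$ be supported in $[-2R,2R]$, with $\|u\|_1\leq C$. Then $\langle\xi,u_i\rangle$ depends only on the increments of $\mathbb B\circ G$ within distance $3R/m$ of $iR/m$. Its variance is $g(iR/m)[u]^2+o(1)$, uniformly in $u$ and $i$.*

PROOF: Let $X$ be a smooth centered Gaussian process with $\operatorname{Var}X+m^{-2}\operatorname{Var}X'\leq s^2$. The bound $\sup_I|X|\leq m\int_I|X|+\int_I|X'|$ and Gaussian concentration give
$$\mathbb P(\sup_I|X|>t)\leq Ce^{-ct^2/s^2}.\tag{A.1}$$
This proves (b).

For (c), the variable is the stochastic integral of $m^{-1/2}T_m(L_R\star u)(\cdot-iR/m)$. Its variance is $\int|L_R\star u|^2(t)\,g((t+iR)/m)\,dt$, and $\|L-L_R\|_2\to0$.

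For (a), we may assume that $\delta\leq\nu$. For $v\in V_j$,
$$Dv=(m^\nu T_mL+e)\star v,$$
where $e$ is a trigonometric polynomial of degree at most $m$ with coefficients $O(m^{\nu-\delta})$. Let $\mu_n$ be the empirical measure minus $g\,dy$. Then $Z=P_j\zeta$, with
$$\zeta(x)=\int(m^\nu T_mL+e)(y-x)\,d\mu_n(y).$$
We have $\|e\|_2\leq Cm^{\nu-\delta+1/2}$ and $\|e\|_\infty\leq Cm^{\nu-\delta+1}$. The sup norm of a polynomial of degree $m$ is controlled by its values on a grid of $Cm$ points. So Bernstein's inequality bounds the contribution of $e$ to $\zeta/\sigma$ by $O_P(m^{-\delta}\sqrt{\log m})$.

By Komlós, Major and Tusnády (1975), there is a coupling with
$$\sup_y\big|\sqrt n\,\mu_n[0,y]-\mathbb B(G(y))+G(y)\mathbb B(1)\big|=O_P(n^{-1/2}\log n).$$
Since $\|(T_mL)'\|_1\leq Cm$, integration by parts shows that this error contributes $O_P(\sqrt{m/n}\,\log n)$ to $\zeta/\sigma$. The term in $\mathbb B(1)$ contributes $O_P(m^{-1/2})$.

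It remains to replace $L$ by $L_R$. For $u=L-L_R$, and for its derivative,
$$\|T_mu\|_2^2\leq\|T_mu\|_\infty\|u\|_1\leq CmR^{-\nu}.$$
By (A.1), the replacement costs $O_P(R^{-\nu/2}\sqrt{\log m})$. All four errors are uniform in $x$ and negligible. □

The next lemma cuts a nonnegative function into local pieces, most of which stay close to the cone.

**Lemma A.2** *Let $\mathcal U$ be the set of probability densities supported in $[-R,R]$ whose $L^1$ distance from $W^+$ is at most $R^{-1/2}$. For large $j$, each $v\in V_j^+$ of integral one is within $CR^{-1/2}$, in $L^1$, of a convex combination of functions $u_i$ with $u\in\mathcal U$. Moreover, $\sup_{u\in\mathcal U}[u]\to\kappa/|c_\epsilon|$.*

PROOF: For $i\in\mathbb Z$, put
$$\chi_i(t)=(1-|t/R-i|)_+,\qquad d_i(t)=(1+\operatorname{dist}(t,\operatorname{supp}\chi_i))^{-2}.$$
Then $\sum_i\chi_i=1$ and $\sum_id_i\leq C$. Let $w\geq0$ be bounded on $\mathbb R$, with $Pw=w$. We have
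$$P(\chi_iw)(s)-\chi_i(s)w(s)=\int K(s,t)(\chi_i(t)-\chi_i(s))w(t)\,dt.$$
The difference $|\chi_i(t)-\chi_i(s)|$ is at most $|s-t|/R$. It vanishes unless $|s-t|\geq\operatorname{dist}(t,\operatorname{supp}\chi_i)$. The integral is therefore bounded in modulus by
$$e_i=CR^{-1}q\star(d_iw),$$
which belongs to $W^+$. It follows that $P(\chi_iw)+e_i$ belongs to $W^+$ and is within $CR^{-1}\int d_iw$ of $\chi_iw$ in $L^1$.

Call $i$ good if $\chi_iw$ is a positive multiple of $u(\cdot-iR)$ for some $u\in\mathcal U$. Every other index satisfies
$$\int\chi_iw\leq CR^{-1/2}\int d_iw.$$

Apply this to the $m$-periodic function $w=v(\cdot/m)/m$. Summing over $0\leq i<m/R$, we have $v=\sum_iT_m(\chi_iw)$ and $\sum_i\int d_iw\leq C\int_0^mw=C$. The pieces that are not good thus have total mass at most $CR^{-1/2}$. Discarding them and renormalizing proves the first assertion.

The same argument applies to $w\in W^+$ of integral one, with a sum over $\mathbb Z$. The triangle inequality and (5.1) then give $[w]\leq\sup_{\mathcal U}[u]+CR^{-1/2}$. Conversely, the definition of $\mathcal U$ and (5.1) give $[u]\leq\kappa/|c_\epsilon|+CR^{-1/2}$ on $\mathcal U$. □

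The following lemma needs no information about the maximizers of the variance. This matters because we do not know the extremal functions for $\kappa$.

**Lemma A.3** *For each $j$, let $\mathcal U_j$ be a family of functions supported in $[-2R,2R]$, with $\|u\|_1\leq C$ and $\sup_{\mathcal U_j}[u]\to\lambda>0$. Let $\rho_i(u)$ be deterministic weights with $\rho_i(u)=\rho(iR/m)+o(1)$ uniformly, where $\rho$ is continuous and positive on $\mathbb T$. Put*
$$M=\max_i\sup_{u\in\mathcal U_j}\frac{\langle\xi,u_i\rangle}{\rho_i(u)},\qquad\Lambda=\lambda\max_{\mathbb T}\frac{\sqrt g}\rho.$$
*There is a sequence $b_j\sim\Lambda\sqrt{2\log m}$ such that $\mathbb P(M\leq b_j(1+x/(2\log m)))\to\exp(-e^{-x})$ for all $x$.*

PROOF: For large $j$, the number $m/R$ of indices is a multiple of $R$. Delete the indices in five consecutive residue classes modulo $R$. By averaging over the $R$ choices, there is a deterministic choice for which the smallest maximizing index is deleted with probability at most $5/R$.

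The remaining indices form $m/R^2=m^{1-o(1)}$ cyclic runs. By Lemma A.1(c), the maxima $M_p$ over these runs are independent. It suffices to study $\max_pM_p$.

Each $M_p$ is the supremum of a centered Gaussian process. Let $s_p$ be the supremum of its standard deviations. By Lemma A.1(c), the $s_p$ are bounded below and $\max_ps_p\to\Lambda$. For each $\varepsilon>0$, a positive proportion of them exceed $\Lambda-\varepsilon$. By Lemma A.1(b), the medians of the $M_p$ are at most $\mu=C\sqrt{\log R}=o(\sqrt{\log m})$.

Let $\Phi$ be the standard normal distribution function, and let $H_p(t)=\Phi^{-1}(\mathbb P(M_p\leq t))$. The inequality of Ehrhard (1983) for convex sets states that $H_p$ is concave. The Gaussian isoperimetric inequality (Borell, 1975) gives $H_p(t)\geq(t-\mu)/s_p$ for $t\geq\mu$. Comparison with a single Gaussian variable gives $H_p(t)\leq t/s_p$. Concavity and these two bounds imply, for $\mu<t<t'$,
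$$\frac1{s_p}\leq\frac{H_p(t')-H_p(t)}{t'-t}\leq\frac t{s_p(t-\mu)}.\tag{A.2}$$

The function $\pi(t)=\sum_p\mathbb P(M_p>t)$ is continuous on $(\mu,\infty)$. At $t=y\sqrt{2\log m}$, with $y>0$, its $p$-th term is $m^{-y^2/s_p^2+o(1)}$, uniformly in $p$. So $\pi(t)\to\infty$ if $y<\Lambda$, and $\pi(t)\to0$ if $y>\Lambda$. We can thus choose $b_j\sim\Lambda\sqrt{2\log m}$ with $\pi(b_j)=1$.

Let $t_x=b_j(1+x/(2\log m))$. The derivative of $\log(1-\Phi(z))$ is asymptotic to $-z$ as $z\to\infty$. With (A.2), this gives, uniformly in $p$,
$$\log\frac{\mathbb P(M_p>t_x)}{\mathbb P(M_p>b_j)}=-(1+o(1))\frac{b_j(t_x-b_j)}{s_p^2}=-x\frac{\Lambda^2}{s_p^2}+o(1).$$
The terms with $s_p<\Lambda-\varepsilon$ contribute $o(1)$ to both $\pi(b_j)$ and $\pi(t_x)$. Letting $\varepsilon\to0$ shows that $\pi(t_x)\to e^{-x}$. The individual terms tend to zero uniformly, so $\prod_p\mathbb P(M_p\leq t_x)\to\exp(-e^{-x})$. □

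**Lemma A.4** *The inequalities (2.4) hold.*

PROOF: Since $q\in W^+$, we have $\kappa>0$. The last inequality follows from $\kappa_1\leq\kappa_0$.

Let $w\in W^+$ have integral one. For $\omega\neq0$, the sum $\sum_k\mathcal Fw(k\omega)e^{ikx}$ is a nonnegative trigonometric polynomial with constant term 1. If its degree is at most $d$, the inequality of Fejér (1916) bounds its first coefficient by $\cos(\pi/(d+2))$. Hence $|\mathcal Fw(\omega)|^2\leq1/4$ for $|\omega|\geq1/3$, and $|\mathcal Fw(\omega)|^2\leq1/2$ for $|\omega|\geq2/9$.

Write $\mathcal Fw=\alpha\,\mathcal F\phi$ with $\alpha$ 1-periodic, so that $|\alpha(\omega)|^2=\sum_r|\mathcal Fw(\omega+r)|^2$. For $|\omega|\leq1/3$ only the term $r=0$ remains. For $1/3\leq|\omega|\leq2/3$ there are at most two terms, each at most $1/4$. Thus $|\alpha|\leq1$ everywhere, and $|\alpha|^2\leq1/2$ for $2/9\leq|\omega|\leq2/3$. This gives
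$$\|w\|_{(\nu)}^2\leq\frac12\kappa_1^2+\frac12\int_{-2/9}^{2/9}|\omega|^{2\nu}d\omega.$$
Finally, $(\mathcal F\phi)^2$ is at most 1 and has integral one, so $\kappa_1^2\geq\int_{-1/2}^{1/2}|\omega|^{2\nu}d\omega$. The integral in the last display is therefore at most $(4/9)^{2\nu+1}\kappa_1^2$. □
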